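# A Short Proof of the Error Bounds for Jacobian Estimates of the Lyapunov Exponent

Claude

*Autonomous unpublished manuscript*

The dominant Lyapunov exponent of a time series can be estimated by multiplying $M$ estimated Jacobian matrices whose errors are uniformly $\mathcal O_p(\beta_N)$, where $N$ is the sample size. McCaffrey, Ellner, Gallant, and Nychka (1992, Theorem 3.1) stated two bounds on the error caused by using estimated rather than true Jacobians. We replace their two arguments by one estimate, proved in three short steps. If the true Jacobians are stationary and ergodic, with integrable $\log^+$ norm and finite exponent, then the error is $\mathcal O_p(\beta_Ne^{\eta M})$ for every $\eta>0$ for which this quantity tends to 0. Their second bound follows exactly as stated, and their first follows when $M=\mathcal O(\log(1/\beta_N))$. The first bound was stated under the weaker condition $M\beta_N\to0$, and in that form it is false. We show that the logarithmic restriction cannot be relaxed without further assumptions.

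KEY WORDS: Block length; Dynamical systems; Nonlinear time series; Products of random matrices; Subadditive ergodic theorem.

## 1. INTRODUCTION

A positive Lyapunov exponent is the usual evidence that an observed system is chaotic. When the equations of motion are unknown, the exponent can be estimated by fitting a regression model and multiplying the derivatives of the fitted map along the data. Every factor in this product carries an error, and the statistical problem is to control how the errors accumulate.

We consider the system

$$X_t=F(X_{t-1})+\sigma\varepsilon_t,\qquad X_t\in\mathbb R^d, \tag{1.1}$$

with iid errors $\varepsilon_t$ and $\sigma\ge0$. Let $\hat F$ be an estimate of $F$ from $N$ observations, and put $J_t=DF(X_t)$ and $\hat J_t=D\hat F(X_t)$. For a block length $M\le N$, define

$$T_M=J_M\cdots J_1,\qquad \lambda_M=\frac1M\log\|T_M\|,$$

and define $\hat T_M$ and $\hat\lambda_M$ in the same way from the $\hat J_t$. Here $\|\cdot\|$ is any submultiplicative matrix norm.

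The main theorem of McCaffrey, Ellner, Gallant, and Nychka (1992), hereafter MEGN, gives two bounds for $\hat\lambda_M-\lambda_M$. Our proof rests on one observation. A matrix product is linear in each factor, so an upper bound on the *size* of all nearby products is also a bound on their *sensitivity* to each factor. The size is controlled by the same ergodic theorem that defines the exponent.

One qualification is needed. The second MEGN bound is proved here in full, but the first is false for some of the block lengths that its statement allows. We prove it for exactly those block lengths at which it follows from the MEGN assumptions, and we give counterexamples for all the others.

Section 2 states the one result that we quote. Section 3 reviews earlier work and presents the bounds and their limits, and Section 4 compares the proofs. The proof of the bounds is in Appendix A, and the counterexamples are in Appendix B.

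## 2. GROWTH RATES OF STATIONARY MATRIX PRODUCTS

We use Kingman's (1968) subadditive ergodic theorem in the following form (see Ruelle 1979, Theorem 1.1). Let $\{J_t\}$ be stationary and ergodic. Let $g_n\ge0$ be measurable functions such that $E\log^+g_1(J_1)<\infty$ and

$$g_{m+n}(J_1,\ldots,J_{m+n})\le g_m(J_1,\ldots,J_m)\,g_n(J_{m+1},\ldots,J_{m+n}).$$

Then, with probability 1,

$$\lim_{n\to\infty}\frac1n\log g_n(J_1,\ldots,J_n)=\inf_{n\ge1}\frac1nE\log g_n(J_1,\ldots,J_n)\in[-\infty,\infty). \tag{2.1}$$

The choice $g_n=\|T_n\|$ gives the theorem of Furstenberg and Kesten (1960): if $E\log^+\|J_1\|<\infty$, then with probability 1

$$\lambda_M\to\lambda=\inf_{n\ge1}\frac1nE\log\|T_n\|. \tag{2.2}$$

The constant $\lambda$ is the dominant Lyapunov exponent. We write $\gamma=e^\lambda$ and $\alpha=\sup_{t\ge1}\|J_t\|$. By ergodicity $\alpha$ is almost surely constant, and by submultiplicativity $\alpha\ge\gamma$.

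## 3. ERROR BOUNDS FOR THE JACOBIAN ESTIMATE

### 3.1 Earlier Work

Let $\beta_N$ be the uniform rate of convergence of the $\hat J_t$. Under Assumptions 1–3 below, Theorem 3.1 of MEGN asserts that

$$\hat\lambda_M-\lambda_M=\mathcal O_p(\beta_N^{1/M}) \tag{3.1}$$

whenever $M\beta_N\to0$, and that

$$\hat\lambda_M-\lambda_M=\mathcal O_p\big(\beta_N(\alpha/\rho)^M\big) \tag{3.2}$$

whenever $0<\rho<\gamma$ and $M\beta_N(\alpha/\rho)^M\to0$. Their proof expands $\hat T_M$ into $2^M$ terms, bounds these by a binomial sum, and then treats (3.1) and (3.2) by separate arguments.

Convergence rates were also reported by Ellner, Gallant, McCaffrey, and Nychka (1991). Whang and Linton (1999) and Shintani and Linton (2004) later obtained limiting distributions for kernel and neural net estimates, under conditions suited to those methods. We know of no other proof of the MEGN theorem under its own assumptions.

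The closest arguments come from the theory of linear cocycles. Writing a difference of products as a telescoping sum is standard. So is the upper semicontinuity of $\lambda$, which holds because (2.2) is an infimum; it is applied to perturbed products by Froyland, González-Tokman, and Quas (2015) and by Atnip, Froyland, González-Tokman, and Quas (2023).

Jitomirskaya and Mavi (2014, Corollary 4.1) combined these two ideas. For continuous invertible cocycles over a compact uniquely ergodic system, they showed that a small perturbation changes an $M$-fold product by at most its size times $e^{(\lambda+\eta)M}$. Our estimate is an analog of theirs for general stationary sequences. Related results are Ruelle's (1979) stability theorem for exponentially decaying perturbations and the finite-scale continuity estimates of Duarte and Klein (2014).

Jitomirskaya and Mavi bound the partial products on the two sides of each perturbed factor separately, which requires growth estimates that are uniform in the starting point. We avoid that step by comparing each term of the telescoping sum with products of the full length $M$.

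### 3.2 The Main Bound

Throughout, $M=M_N\le N$ is a nonrandom sequence tending to infinity, and limits are taken as $N\to\infty$. The assumptions are those of MEGN.

*Assumption 1.* For some positive sequence $\beta_N\to0$,
$$B_N=\max_{1\le t\le N}\|\hat J_t-J_t\|=\mathcal O_p(\beta_N).$$

*Assumption 2.* The chain (1.1) is started from its unique invariant distribution, the stationary sequence $\{J_t\}$ is ergodic, and $E\log^+\|J_1\|<\infty$.

*Assumption 3.* (a) $\lambda>-\infty$. (b) $\alpha<\infty$.

*Theorem 3.1.* Suppose that Assumptions 1, 2, and 3a hold.

(a) If $\eta>0$ and $\beta_Ne^{\eta M}\to0$, then
$$\hat\lambda_M-\lambda_M=\mathcal O_p(\beta_Ne^{\eta M}). \tag{3.3}$$

(b) If $\alpha<\infty$, $0<\rho<\gamma$, and $\beta_N(\alpha/\rho)^M\to0$, then (3.2) holds.

(c) If $\limsup\beta_N^{1/M}<1$, then (3.1) holds and $\hat\lambda_M\to\lambda$ in probability.

(d) For any block length, (3.1) holds if and only if $\hat\lambda_M$ is bounded below in probability.

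The proof is in Appendix A. All of the work is in (a), and the other parts are read off from it.

The condition in (c) is equivalent to $M=\mathcal O(\log(1/\beta_N))$. For example, suppose that $\beta_N=N^{-\kappa}$ and $M\le C\log N$. Then, however large $C$ may be, (3.3) gives $\hat\lambda_M-\lambda_M=\mathcal O_p(N^{-\kappa'})$ for every $\kappa'<\kappa$.

### 3.3 The Limit on the Block Length

In proving (3.1), MEGN assert that $\|\hat T_M\|^{1/M}$ stays away from 0 in probability. By part (d), that property is equivalent to (3.1). Their preceding estimate supplies it when $\beta_N^{1/M}\to0$, which is the case in which (3.1) yields consistency. It does not follow from $M\beta_N\to0$.

*Example 3.1.* Let $x_t=\sin^3(2\pi x_{t-1})+e_t$, with $e_t$ uniform on $[-\frac12,\frac12]$. This system satisfies Assumptions 2 and 3, with $\lambda=\log(3\pi/4)>0$. Take $\beta_N=N^{-1/3}$ and $M=\lfloor N^{1/4}\rfloor$, so that $M\beta_N\to0$. There is an estimate satisfying Assumption 1 for which $P(\hat\lambda_M=-\infty)\to1$.

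The example also disproves Conjecture 3.1 of MEGN, which proposes the rate $\mathcal O_p(\beta_N)$ under Assumptions 1 and 2 whenever $M\beta_N\to0$. The same failure can occur for every block length not covered by part (c).

*Theorem 3.2.* Let $\beta_N\to0$ and $M\to\infty$ be given, with $M\le N$ and $\limsup\beta_N^{1/M}=1$. Then there are a scalar system (1.1), with $F$ continuously differentiable, and an estimate $\hat F$ such that Assumptions 1–3 hold and
$$\limsup P(\hat\lambda_M=-\infty)=1.$$
In particular, (3.1) fails.

Both statements are proved in Appendix B.

## 4. DISCUSSION

The proof in Appendix A has no expansion into $2^M$ terms, no binomial sum, and no inequality for $M$th roots, and one argument serves for both bounds. Its only outside ingredient is the subadditive theorem, which MEGN also invoke for the existence of $\lambda$. Boundedness of the Jacobians is not needed for (3.3). When they are bounded, (3.2) and the case $\beta_N^{1/M}\to0$ of (3.1) need only (2.2), and the first step of the proof shrinks to one line.

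Theorems 3.1 and 3.2 together show that Assumptions 1–3 guarantee (3.1), or consistency, precisely when $M=\mathcal O(\log(1/\beta_N))$. The estimate in Appendix B is deliberately unfavorable and is built from the true map, so it says nothing against splines or neural nets in practice. It does show that a justification for longer blocks must use more information about the system or the regression method.

## APPENDIX A: PROOF OF THEOREM 3.1

For $\delta\ge0$ let

$$S_n(\delta)=\max\big\{\|A_n\cdots A_1\|:\ \|A_t-J_t\|\le\delta\ \text{ for }1\le t\le n\big\}.$$

This is a continuous function of $J_1,\ldots,J_n$, and it decreases to $\|T_n\|$ as $\delta\downarrow0$. By Assumption 3a, $\|T_n\|>0$ with probability 1.

*Step 1: Nearby products grow little faster than $T_M$.* The functions $S_n(\delta)$ are submultiplicative, and $S_1(\delta)\le\|J_1\|+\delta$. By (2.1), $M^{-1}\log S_M(\delta)$ converges almost surely to $\Lambda(\delta)=\inf_n n^{-1}E\log S_n(\delta)$. Exchanging two infima and using monotone convergence, we have

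$$\inf_{\delta>0}\Lambda(\delta)=\inf_n\,\inf_{\delta>0}\frac1nE\log S_n(\delta)=\inf_n\frac1nE\log\|T_n\|=\lambda.$$

Fix $\delta>0$ with $\Lambda(\delta)<\lambda+\eta$. By (2.2), with probability 1,

$$M\,S_M(\delta)/\|T_M\|=o(e^{\eta M}). \tag{A.1}$$

*Step 2: Size bounds sensitivity.* Suppose that $B_N\le\delta$, an event whose probability tends to 1. Replacing the factors one at a time gives

$$\hat T_M-T_M=\sum_{t=1}^M L_t(\hat J_t-J_t)R_t,\qquad L_t=\hat J_M\cdots\hat J_{t+1},\quad R_t=J_{t-1}\cdots J_1,$$

where an empty product is the identity. If $\|V\|\le\delta$, then both products $L_t(J_t\pm V)R_t$ occur in the definition of $S_M(\delta)$. Half their difference is $L_tVR_t$, so $\|L_tVR_t\|\le S_M(\delta)$. Rescaling $V$ and summing over $t$ yields

$$\|\hat T_M-T_M\|\le M\,S_M(\delta)\,B_N/\delta. \tag{A.2}$$

*Step 3: Take logarithms.* By (A.1), (A.2), and Assumption 1,

$$\|\hat T_M\|/\|T_M\|=1+\mathcal O_p(\beta_Ne^{\eta M}).$$

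Because $\beta_Ne^{\eta M}\to0$, the logarithm of this ratio is also $\mathcal O_p(\beta_Ne^{\eta M})$. That logarithm equals $M(\hat\lambda_M-\lambda_M)$, and (a) is proved.

For (b), take $e^\eta=\alpha/\rho$, which exceeds 1 because $\alpha\ge\gamma>\rho$.

For (c), put $q_N=\beta_N^{1/M}$, and choose $\eta>0$ and $c<1$ so that $q_Ne^\eta\le c$ for large $N$. Then

$$\beta_Ne^{\eta M}=(q_Ne^\eta)^M\le c^{M-1}e^\eta q_N.$$

The right side tends to 0 and is $\mathcal O(q_N)$, so (a) and (2.2) give both claims.

For (d), part (c) applies along the indices with $q_N\le\frac12$. Along the remaining indices $q_N$ eventually lies in $(\frac12,1]$, so (3.1) says only that $\hat\lambda_M=\mathcal O_p(1)$. A bound from above always holds, because $\hat\lambda_M\le M^{-1}\log S_M(\delta)$ when $B_N\le\delta$. Hence (3.1) is equivalent to a bound from below. ∎

*Remark.* If $\alpha<\infty$ and $e^\eta>\alpha/\gamma$, then Step 1 can be replaced by the inequality $S_M(\delta)\le(\alpha+\delta)^M$, which gives (A.1) for any $\delta>0$ with $\alpha+\delta<\gamma e^\eta$. This is enough for (b), and for (c) when $\beta_N^{1/M}\to0$.

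## APPENDIX B: PROOF OF THEOREM 3.2 AND EXAMPLE 3.1

Let $f$ be continuously differentiable with period 1, and suppose that $\int_0^1\log|f'|>-\infty$. Consider $x_t=f(x_{t-1})+e_t$, with the $e_t$ iid uniform on $[-\frac12,\frac12]$.

Given the past, $x_t$ modulo 1 is uniform. Thus the law of $x_2$ does not depend on $x_0$, and this law is the unique invariant distribution. Moreover, the $J_t=f'(x_t)$ are iid and bounded. Assumptions 2 and 3 therefore hold, with $\lambda=\int_0^1\log|f'|$.

Let $c_N$ be the first of $J_1,\ldots,J_M$ whose absolute value is at most $\beta_N$, and let $c_N=0$ if there is none. Put $\hat f(x)=f(x)-c_Nx$. Then $\hat J_t=J_t-c_N$, so $B_N\le\beta_N$ and Assumption 1 holds. If such a $J_t$ exists, then one factor of $\hat T_M$ vanishes. Hence

$$P(\hat\lambda_M=-\infty)\ge1-e^{-M\theta_N},\qquad \theta_N=P(|J_1|\le\beta_N). \tag{B.1}$$

The exact zero is inessential: multiplying $c_N$ by $1-e^{-M^2}$ gives $\hat\lambda_M\le-M+\mathcal O(1)$ on the same event.

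In Example 3.1, $f'(x)=6\pi\sin^2(2\pi x)\cos(2\pi x)$, so $\lambda=\log(6\pi)-3\log2=\log(3\pi/4)$. Since $|f'(x)|\le24\pi^3x^2$, the probability $\theta_N$ is at least a positive constant times $\beta_N^{1/2}=N^{-1/6}$. Thus $M\theta_N\to\infty$, and (B.1) gives the claim.

For Theorem 3.2, the hypothesis allows us to choose $N_1<N_2<\cdots$ so that $u_j=\log(1/\beta_{N_j})$ and $M_j=M_{N_j}$ satisfy $1\le u_j\le4^{-j}M_j$. Put $p_j=2^j/M_j$, so that $p_j\le u_jp_j\le2^{-j}$. Define

$$h(y)=\sum_{j\ge1}u_j\max(2-y/p_j,\,0),\qquad y>0.$$

The sum is locally finite, so $h$ is continuous. Also $h\ge u_j$ on $(0,p_j]$, and $\int_0^\infty h=2\sum_ju_jp_j\le2$.

Let $g(0)=0$ and $g(x)=\sin(2\pi x)e^{-h(|x|)}$ for $0<|x|\le\frac12$, and extend $g$ with period 1. Then $g$ is continuous and odd, so $f(x)=\int_0^xg$ is continuously differentiable with period 1. Furthermore, $\int_0^1\log|f'|\ge-\log2-4$.

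Finally, $|f'(x)|\le e^{-u_j}=\beta_{N_j}$ for $|x|\le p_j$. Hence $M_j\theta_{N_j}\ge2M_jp_j=2^{j+1}$, and the theorem follows from (B.1). ∎

## REFERENCES

Atnip, J., Froyland, G., González-Tokman, C., and Quas, A. (2023), "Universal Gap Growth for Lyapunov Exponents of Perturbed Matrix Products," arXiv:2312.03181.

Duarte, P., and Klein, S. (2014), "An Abstract Continuity Theorem of the Lyapunov Exponents," arXiv:1410.0699.

Ellner, S., Gallant, A. R., McCaffrey, D., and Nychka, D. (1991), "Convergence Rates and Data Requirements for Jacobian-Based Estimates of Lyapunov Exponents From Data," *Physics Letters A,* 153, 357–363.

Froyland, G., González-Tokman, C., and Quas, A. (2015), "Stochastic Stability of Lyapunov Exponents and Oseledets Splittings for Semi-Invertible Matrix Cocycles," *Communications on Pure and Applied Mathematics,* 68, 2052–2081.

Furstenberg, H., and Kesten, H. (1960), "Products of Random Matrices," *The Annals of Mathematical Statistics,* 31, 457–469.

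Jitomirskaya, S., and Mavi, R. (2014), "Continuity of the Measure of the Spectrum for Quasiperiodic Schrödinger Operators With Rough Potentials," *Communications in Mathematical Physics,* 325, 585–601; arXiv:1208.3991.

Kingman, J. F. C. (1968), "The Ergodic Theory of Subadditive Stochastic Processes," *Journal of the Royal Statistical Society,* Ser. B, 30, 499–510.

McCaffrey, D. F., Ellner, S., Gallant, A. R., and Nychka, D. W. (1992), "Estimating the Lyapunov Exponent of a Chaotic System With Nonparametric Regression," *Journal of the American Statistical Association,* 87, 682–695.

Ruelle, D. (1979), "Ergodic Theory of Differentiable Dynamical Systems," *Publications Mathématiques de l'IHÉS,* 50, 27–58.

Shintani, M., and Linton, O. (2004), "Nonparametric Neural Network Estimation of Lyapunov Exponents and a Direct Test for Chaos," *Journal of Econometrics,* 120, 1–33.

Whang, Y.-J., and Linton, O. (1999), "The Asymptotic Distribution of Nonparametric Estimates of the Lyapunov Exponent for Stochastic Time Series," *Journal of Econometrics,* 91, 1–42.
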